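# Bandit Superprocesses Admit No Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *bandit superprocess* is a multi-armed bandit whose arms are independent Markov decision processes. With one action per state, the discounted problem and the related costly search problem are solved exactly by index policies. This paper shows that with two actions per state, neither problem has a *polynomial-time approximation scheme* (PTAS) under the exponential time hypothesis: a fixed accuracy requires time $N^{(\log N)^{1-o(1)}}$ on inputs of size $N$. For a finite horizon, we prove that a fixed accuracy is NP-hard to achieve, even if the rewards are martingales and the planner receives a small constant fraction of extra steps. Both results rest on a construction that lets two independent arms compare long labels through a payoff gap that does not shrink with the label length. The construction also shows, unconditionally, that near-optimal play can require $N^{\Omega(1)}$ switches between two arms.

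## I. Introduction

Many learning and planning problems ask an agent to divide its effort among independent tasks, such as training candidate models or testing treatments. When each task is a Markov chain that moves only while it is worked on, the problem decomposes. The agent computes an index for every task and advances the one with the largest index. This is optimal for discounted reward [1] and for costly search [2], [3].

Unfortunately, a task usually involves decisions of its own. Some examples are given below:

(a) In model selection, a paused training run can be resumed with one of several learning rates.

(b) In multitask reinforcement learning, every task is itself a *Markov decision process* (MDP) [7].

(c) In costly search, an alternative can be investigated in several mutually exclusive ways [13].

The resulting model is the bandit superprocess [4], [5]. Index policies remain optimal under a restrictive condition of Whittle [5]. Outside that condition, there are computable upper bounds [6] and branch-and-bound planners [7], but these do not guarantee near-optimality in polynomial time.

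Several special cases suggest that such a guarantee might exist. Pandora's problem with nonobligatory inspection is a search problem with two actions per arm. It is NP-hard [8], yet it has a PTAS [8], [9]. With a finite horizon and no preemption, stochastic knapsack can be solved to within a factor $1-\epsilon$ given $1+\epsilon$ times the horizon [10], [11], and this approach extends to a class of stochastic dynamic programs [12]. These schemes rely on policies that adapt only a bounded number of times. For general arms, constant factors are known: $1/2-\epsilon$ for search [13] and $4/27$ for finite-horizon superprocesses with preemption [14]. The latter improves to $1/2-\epsilon$ for martingale arms with one action per state [15]. To our knowledge, the earlier lower bounds for these models concern exact optimization [8], [16] or arms that move while idle [17], and they leave room for a PTAS. This raises the following question:

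*Can a bandit superprocess be solved to any fixed accuracy in time polynomial in the total size of its arms?*

The main technical difficulty in giving a negative answer is that the arms barely interact. No arm can read another arm's state. They influence one another only through a scalar, namely the best available prize or the remaining time. A reduction that encodes one of $N$ labels in this scalar loses a polynomial factor in its gap, and so rules out only a fully polynomial scheme.

This paper answers the question in the negative. The key contribution is a pair of arms that shrink their long labels to labels of constant size (Section III-B). The agent can keep equal labels equal by copying random outcomes from each arm into the other. However, no order of play is likely to make unequal labels equal. We use this construction to prove three results:

- Near-optimal play of two arms can require polynomially many switches (Theorem 1).
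- The discounted and search problems need quasi-polynomial time at a fixed accuracy (Theorem 2).
- The finite-horizon problem is NP-hard at a fixed accuracy, even with martingale rewards and extra steps (Theorem 3).

Shortening a message by repeated interactive hashing is an idea from authentication protocols [18], [19]. We realize it with independent MDPs, where the planner takes the place of the adversary who controls the channel. We also use the quadratic scoring rule [20] and the hardness of free games [21].

## II. Modeling Independent Tasks with Bandit Superprocesses

### A. Notations and Preliminaries

An *arm* is a finite MDP with an initial state, given explicitly with rational data. A *superprocess* is a finite collection of arms, and $N$ denotes its encoding length. In each step, the agent selects an arm and an action and observes that arm's transition. The other arms stay still. A *policy* may depend on the whole history. A *switch* occurs when two consecutive steps use different arms.

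We build arms from two kinds of moves. In a *draw*, there is one action and the next state is random. In a *choice*, the agent picks the next state from a list. Every choice is implemented by a binary tree of deterministic steps and is regarded as made at its last step. Consequently, **all our arms have at most two actions per state.** We write $[K]\triangleq\{1,\dots,K\}$.

### B. Hardness Assumptions

The *exponential time hypothesis* (ETH) implies that 3SAT instances of size $m$ cannot be decided in time $2^{o(m)}$ [24].

A *free game* consists of question sets $I,J$, an answer set $\Sigma$, and an explicitly tabulated predicate $\psi:I\times J\times\Sigma^2\to\{0,1\}$. Its value is

$$\omega\triangleq\max_{a:I\to\Sigma,\ b:J\to\Sigma}\ \frac1{|I||J|}\sum_{i,j}\psi(i,j,a(i),b(j)).$$

**Fact 1** ([21], with parallel repetition [22]). *A 3SAT instance of size $m$ can be transformed in time $2^{m^{1/2+o(1)}}$ into a free game with $\omega=1$ if the instance is satisfiable and $\omega\le 1/8$ otherwise.*

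**Fact 2** ([23]). *For formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $1/10$ of the clauses.*

## III. Hardness of $\epsilon$-Optimal Planning

### A. Problem Formulation

We consider three objectives, each maximized over all policies.

*Discounted reward.* The rewards $r_t$ lie in $[0,1]$, the discount factor $1-\kappa$ is part of the input, and

$$V^{\rm disc}\triangleq\sup\ \mathbb E\Big[\kappa\sum_{t\ge0}(1-\kappa)^t r_t\Big].$$

*Search.* The arms are acyclic, actions have nonnegative costs, and terminal states carry prizes in $[0,1]$. The agent may stop at any time and claim at most one prize that it has reached. The value $V^{\rm search}$ is the largest expected prize minus total cost.

*Finite horizon.* The horizon $T$ is given in unary, and $V_T\triangleq\sup\mathbb E[\sum_{t<T}r_t]$. An arm has *martingale rewards* if its reward depends only on its state and every action preserves this reward in expectation. Posterior means have this property in Bayesian bandits [15].

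### B. Comparing Long Labels

For $k\ge0$, let $q_k$ be the least power of two with $q_k\ge2^{30}(k+1)^4$. For $\lambda\in\mathbb F_{q_k}^6$, let $P_\lambda$ be the polynomial of degree at most $5$ with coefficient vector $\lambda$.

An arm is either a *leader* or a *follower*. At *level* $k$, it holds an input label $\lambda\in\mathbb F_{q_k}^6$ and makes two moves:

- A leader first **draws** $x\in\mathbb F_{q_k}$ uniformly and then **chooses** $y\in\mathbb F_{q_k}$.
- A follower first **chooses** $x\in\mathbb F_{q_k}$ and then **draws** $y\in\mathbb F_{q_k}$ uniformly.

In both cases, the arm then forgets everything except its output label

$$(x,\ y,\ P_\lambda(y))\in\mathbb F_{q_k}^3. \tag{1}$$

Since $q_k\le q_{k-1}^2$, we can fix an injection from the outputs of level $k$ to the inputs of level $k-1$. A *ladder* of height $L$ runs levels $L,L-1,\dots,0$ in turn. We identify its final labels with $[K]$, where $K\triangleq q_0^3$ is an absolute constant. A ladder has size polynomial in $L$ and accepts more than $L$ initial labels. So any explicitly listed set of labels fits into a ladder of polynomial size.

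A leader and a follower *collide* at level $k$ if their inputs to that level differ but their outputs agree.

**Lemma 1.** *Consider a leader and a follower.*

*(a) If their initial labels agree, the agent can make their final labels agree with probability one.*

*(b) Under any policy, condition on the history just before the later of their two draws at level $k$. Then they collide at level $k$ with probability at most $5/q_k$.*

Its proof is in Appendix A.

*Remark 1.* The coordinate $x$ plays no part in the hash. It stops the agent from first learning the evaluation point $y$ and then steering the leader, through its choices at earlier levels, toward an input with the desired hash. The collision bounds are summable, so the total error does not grow with $L$.

### C. Discounted Reward and Search

We now reward agreement of the final labels. For $\tau\in[K]$, put $h\triangleq1+\tau/K$ and define the distribution

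$$D_\tau:\qquad \frac14+\frac h{16}\ \text{ with probability }\frac1{1+h^2},\qquad \frac14-\frac1{16h}\ \text{ otherwise}. \tag{2}$$

Every $D_\tau$ has mean $1/4$ and second moment $m_2\triangleq17/256$. The supports are pairwise disjoint subsets of $[3/16,3/8]$. Let $\Delta$ be the least distance between distinct points of $\{0\}\cup\bigcup_\tau\operatorname{supp}D_\tau$, and let $\gamma\triangleq\Delta^2/2$. Both are absolute constants.

After their ladders, the arms end as follows:

- A follower with final label $\tau$ draws its prize from $D_\tau$.
- A leader with final label $\sigma$ chooses a *forecast* $f\in\{0\}\cup\operatorname{supp}D_\sigma$. It then draws the prize $(1+f)/2$ with probability $1-f$, and the prize $0$ otherwise.

The better of the two prizes scores the forecast quadratically (Appendix B):

**Lemma 2.** *Suppose that a leader is run to its end and has prize $Y$. Let $\ell\in[0,3/8]$ be a random variable whose conditional expectation is unchanged by the leader's last draw. Then*

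$$\mathbb E\max(Y,\ell)=\tfrac12(1+\mathbb E\,\ell^2)-\tfrac12\,\mathbb E(f-\ell)^2. \tag{3}$$

If $\ell$ is a follower's prize, equal final labels allow a perfect forecast, while unequal final labels cost at least $\gamma$. This already gives an unconditional lower bound (Appendix C):

**Theorem 1.** *For every $L\ge1$ and for each of the discounted and search objectives, there is a superprocess with two arms and size $(L+1)^{O(1)}$ on which every policy with at most $L$ switches is suboptimal by at least $\gamma/4$.*

*Remark 2.* Call an uninterrupted stretch of play on one arm a macro-action. By Theorem 1, no number of macro-actions depending on $\epsilon$ alone suffices for $\epsilon$-optimality, even if each macro-action is an arbitrary adaptive policy for its arm.

To obtain computational hardness, we encode a free game. The leader receives a random question in $I$ and answers it. There is one follower for each question in $J$. Each follower commits to an answer and is then activated with a small probability. The ladder checks whether an activated follower holds an answer that the predicate accepts.

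The agent sees every arm, so it could try to tailor one side's answer to the other side's question. Two devices prevent this. First, committing a follower may reveal a prize so large that the leader becomes unnecessary, so it pays to commit all followers before starting the leader. Second, before its activation, a follower must record a random *tag* that the leader draws only after answering. This yields our main result (Appendix D):

**Theorem 2.** *Assume ETH. There is an absolute constant $\epsilon_0>0$ such that, for every $\delta>0$, neither $V^{\rm disc}$ nor $V^{\rm search}$ can be approximated to within an additive $\epsilon_0$ in time $N^{(\log N)^{1-\delta}}$. This holds with at most two actions per state.*

*Remark 3.* Both values lie in $[0,1]$, so approximation to within a factor $1-\epsilon_0$ is ruled out too. The number of actions is the smallest possible, since one action per state gives problems that are solvable in polynomial time [1], [3].

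### D. Finite Horizon

With a finite horizon, the arms compete for time. We turn final labels into jobs that fit the horizon best when the labels agree. Making the followers wait before each level limits how many of them can usefully enter that level. All followers can therefore remain available, and the leader can test a follower of its own selection. This permits a reduction of polynomial size (Appendix E):

**Theorem 3.** *There are absolute constants $c,v>0$ for which it is NP-hard to distinguish*

$$V_T\ge vT\qquad\text{from}\qquad V_{\lfloor(1+c)T\rfloor}\le(1-c)\,vT.$$

*This holds with at most two actions per state and with nonnegative martingale rewards bounded by an absolute constant.*

*Remark 4.* Unless P = NP, the bicriteria schemes of [10], [11] therefore do not extend to the preemptive superprocesses of [14].

## IV. Discussion

Theorems 2 and 3 concern the optimal value, but they also apply to planners that only output actions. A planner's value on our instances can be estimated to a fixed accuracy from simulated runs of polynomial length. Hence a polynomial-time planner with a sufficiently small fixed loss would contradict the randomized ETH in the setting of Theorem 2. In the setting of Theorem 3, it would imply NP $\subseteq$ BPP.

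Our results have three limitations. First, the constants are extremely small, so the results exclude approximation schemes without identifying the best achievable ratios. Second, we do not give a quasi-polynomial algorithm that matches Theorem 2. Third, the ladder needs irrevocable choices inside the arms. Theorem 3 therefore does not decide whether finite-horizon martingale bandits with *one* action per state have a PTAS.

## V. Conclusion

This paper shows that the decomposition behind index policies fails, even approximately, once the arms offer a second action. Under standard assumptions, bandit superprocesses have no PTAS for discounted reward, costly search, or finite-horizon martingale reward. The reason is that an optimal agent may have to relay a long exchange between arms that never interact directly.

## Appendix A: Proof of Lemma 1

(a) At each level, let the leader draw $x$ and make the follower choose that $x$. Then let the follower draw $y$ and make the leader choose that $y$. By (1), equal inputs give equal outputs.

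(b) Suppose that the later draw is the leader's. The follower has drawn, so it has already chosen its $x$. The outputs can agree only if the leader draws this value, which has probability $1/q_k$.

Suppose instead that the later draw is the follower's. Both arms have entered level $k$, so their inputs $\lambda,\lambda'$ are determined. A collision requires $\lambda\ne\lambda'$ and $P_\lambda(y)=P_{\lambda'}(y)$ at the drawn point $y$. At most five points satisfy this equation. ∎

## Appendix B: Proof of Lemma 2

Let $H$ indicate that the leader's prize is positive. Since $(1+f)/2>\ell$,

$$\max(Y,\ell)=H(1+f)/2+(1-H)\ell.$$

Just before the last draw, $f$ is known and $H$ has conditional mean $1-f$. The assumption on $\ell$ gives $\mathbb E[(1-H)\ell]=\mathbb E[f\ell]$. Therefore $\mathbb E\max(Y,\ell)=\mathbb E[(1-f^2)/2+f\ell]$, which equals the right side of (3). ∎

## Appendix C: Proof of Theorem 1

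Take one leader and one follower with ladders of height $L$, the same initial label, and the endings of Section III-C. For search, all costs are zero. By Lemmas 1(a) and 2, the optimal value is at least $(1+m_2)/2$.

Consider a policy with at most $L$ switches. When it stops, finish both arms, one after the other. This adds at most two switches, and the original payoff is at most the larger of the two prizes.

Call a level *synchronized* if the leader's draw precedes the follower's choice and the follower's draw precedes the leader's choice. A synchronized level contains two switches between the leader's draw and the leader's choice. These time intervals are disjoint for different levels. Since $L+2<2(L+1)$, some level is not synchronized.

If level $k$ is not synchronized and its outputs agree, then one of its two draws equals a value chosen earlier. This event has probability at most $2/q_k$. If the outputs of some level differ and the final labels agree, then there is a collision at a later level. By Lemma 1(b), the final labels therefore agree with probability at most $\sum_k7/q_k<1/2$. By Lemma 2, the value of the policy is at most $(1+m_2)/2-\gamma/2$.

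For discounted reward, make each terminal state absorbing with reward equal to its prize, and set all other rewards to zero. We use the following standard equivalence, here and in Appendix D. Let an independent *clock* ring at each step with probability $\kappa$. The discounted value of a policy is the expected reward of the step at which the clock first rings.

Treating that step as the stopping time shows that the upper bound above still holds. Let $N_0$ be the number of states and set $\kappa\triangleq\gamma/(4N_0)$. The clock rings before both arms are finished with probability at most $\gamma/4$. So the optimal value is at least $(1+m_2)/2-\gamma/4$. ∎

## Appendix D: Proof of Theorem 2

Take a free game with $n\triangleq|J|\ge2$, duplicating a question if necessary. Let $\eta\triangleq\gamma/2$. The initial labels are $(J\times\Sigma\times[8])\cup\{\bot\}$.

For each $j\in J$, there is a follower with the following moves:

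1. Choose an answer $b_j\in\Sigma$.
2. Toss a *jackpot coin*. With probability $1/n$, terminate with prize $1$.
3. Choose $z_j\in[8]$.
4. Toss an *activation coin*. With probability $1-\eta/n$, terminate with prize $0$.
5. Run the ladder from $(j,b_j,z_j)$ and end as in Section III-C.

There is one leader with the following moves:

1. *Start*, which draws $i\in I$ uniformly.
2. Choose an answer $a\in\Sigma$, and then draw a tag $z\in[8]$ uniformly.
3. Choose either the label $\bot$ or a label $(j,b,z)$ with $\psi(i,j,a,b)=1$.
4. Run the ladder and end as in Section III-C.

We analyze two versions together. In the *search version*, the start costs $1/8$. In the *interrupted version*, the start is free, but with probability $1/2$ it ends the entire process with payoff $3/4$. In both versions, all other moves are free and the agent may stop and claim a prize. We convert the interrupted version into a discounted instance at the end.

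It suffices to consider deterministic policies that stop at the first jackpot and otherwise finish all arms and claim the best prize. Stopping at a jackpot is optimal, and free moves cannot hurt. In the absence of a jackpot, starting cannot hurt either. In the search version, the forecast $f=0$ earns $1/2-1/8$, which is at least every follower's prize. In the interrupted version, $3/4$ exceeds every prize other than a jackpot.

For such a policy, define its *quiet run* by forcing all jackpot coins to fail and suppressing the interruption. Write $\mathbb E_0$ and $\mathbb P_0$ for its law. Let $Z$ be its best prize. Call a follower *late* if it tosses its jackpot coin after the start, and let $R$ be the number of late followers. Put

$$p_0\triangleq(1-1/n)^n\ge\tfrac14,\qquad p_1\triangleq1-(1-\eta/n)^n\in[\eta-\eta^2/2,\ \eta],\qquad Z^*\triangleq\tfrac12(1+p_1m_2).$$

**Lemma 3.** *Let $(\alpha,\beta)\triangleq(-1/8,1)$ in the search version and $(\alpha,\beta)\triangleq(3/8,1/2)$ in the interrupted version. The value of the policy is at most*

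$$1-p_0+p_0\Big(\alpha+\beta\,\mathbb E_0Z-\frac{\mathbb E_0R}{8n}\Big), \tag{4}$$

*with equality if $R=0$ always.*

*Proof.* Sample all jackpot coins in advance. They are independent of the quiet run. Condition on that run and average over the interruption.

If all jackpot coins fail, the payoff is $\alpha+\beta Z$. If the first jackpot precedes the start, the payoff is $1$. If it follows the start, the payoff is $7/8$ in both versions. The last event has probability

$$(1-1/n)^{n-R}-(1-1/n)^n\ge p_0R/n,$$

with equality when $R=0$. ∎

Let $\ell$ be the prize of the first activated follower in the quiet run, with $\ell=0$ if there is none. Every activation coin is tossed, so $\mathbb E_0\ell^2=p_1m_2$ by (2). At any time, the conditional expectation of $\ell$ takes one of three forms:

- It is $\ell$ if this prize has been drawn.
- It is $1/4$ if a follower has been activated but this prize has not been drawn.
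- Otherwise, it is one quarter of the probability that some remaining activation coin succeeds.

The leader's last draw changes none of these. Hence Lemma 2 gives

$$\mathbb E_0\max(Y,\ell)=Z^*-\tfrac12\mathbb E_0(f-\ell)^2. \tag{5}$$

**Lemma 4.** *If $\omega=1$, some policy has $R=0$ and $\mathbb E_0Z\ge Z^*$.*

*Proof.* Fix winning answer functions $a(\cdot)$ and $b(\cdot)$. Choose $b_j=b(j)$ and toss the jackpot coin for every $j$. Then start, choose $a(i)$, and draw $z$. Set $z_j=z$ for every $j$ and toss all activation coins.

If $j$ is the first activated follower, give the leader the label $(j,b(j),z)$, which is allowed. Apply Lemma 1(a), draw $\ell$, and forecast $f=\ell$. If no follower is activated, use $\bot$ and forecast $f=0$. In both cases $f=\ell$, so the claim follows from (5). ∎

**Lemma 5.** *If $\omega\le1/8$, every policy satisfies*

$$\mathbb E_0Z\le Z^*-\gamma^2/8+\gamma\eta\,\mathbb E_0R/n.$$

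*Proof.* Call a follower *consistent* if it is activated and its initial label equals the leader's. We bound the expected number of consistent followers by covering them with three classes.

(i) *The activation coin is tossed before $z$ is drawn.* Then $z_j$ is chosen before $z$ is drawn, and consistency requires $z_j=z$. This class contributes at most $n\cdot(\eta/n)/8=\eta/8$.

(ii) *The follower is late.* Lateness is determined before the activation coin is tossed. This class contributes at most $\eta\,\mathbb E_0R/n$.

(iii) *The follower is not late, and its activation coin is tossed after $z$ is drawn.* Then $\psi(i,j,a,b_j)$ is determined before the coin is tossed, and consistency requires it to equal $1$. This class contributes at most

$$\frac\eta n\,\mathbb E_0\sum_{j\text{ not late}}\psi(i,j,a,b_j).$$

Given the history before the start, the followers in this sum and their answers are fixed, while $i$ is uniform. Extend these answers arbitrarily to all of $J$ and maximize over $a$ for each $i$. This bounds the contribution by $\eta\omega\le\eta/8$.

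Next, consider collisions between the leader and the first activated follower. At every level, the later of their draws occurs after the activation. By Lemma 1(b), the probability of an activation followed by a collision is at most $p_1\sum_k5/q_k\le\eta/8$.

Let $M$ be the event that there is a first activated follower and its final label differs from the leader's. Since $\eta\le1/4$,

$$\mathbb P_0(M)\ge p_1-\frac{3\eta}8-\frac{\eta\,\mathbb E_0R}n\ge\eta\Big(\frac12-\frac{\mathbb E_0R}n\Big).$$

On $M$, we have $(f-\ell)^2/2\ge\gamma$. Also, $Z=\max(Y,\ell)$ unless at least two followers are activated, which has probability at most $\eta^2/2$. By (5),

$$\mathbb E_0Z\le Z^*-\gamma\eta\Big(\frac12-\frac{\mathbb E_0R}n\Big)+\frac{\eta^2}2.$$

Substituting $\eta=\gamma/2$ proves the lemma. ∎

*Main proof.* Let $V^*\triangleq1-p_0+p_0(\alpha+\beta Z^*)$, which is computable in polynomial time. If $\omega=1$, Lemmas 3 and 4 show that the optimal value is at least $V^*$. If $\omega\le1/8$, substitute Lemma 5 into (4). The coefficient of $\mathbb E_0R$ is negative because $\beta\gamma\eta<1/8$. The optimal value is therefore at most

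$$V^*-p_0\beta\gamma^2/8\le V^*-\gamma^2/64. \tag{6}$$

We now convert the interrupted version into a discounted instance. Let $N_0$ be its number of states and set $\kappa\triangleq\gamma^2/(256N_0)$. Make each terminal state absorbing with reward equal to its prize. Give the leader's initial state reward $3/4$. A step in that state performs the start with probability $\kappa/(1-\kappa)$ and otherwise stays there. All other rewards are zero.

Use the clock of Appendix C, and suspend it at every nonterminal state other than the leader's initial state. There are at most $N_0$ steps in such states, so this changes the value of any policy by at most $\kappa N_0$.

The modified problem is a finite MDP that terminates under every policy. It therefore has a deterministic stationary optimal policy. Once such a policy selects an absorbing state, it repeats that selection until the clock rings, which amounts to claiming the prize. Once it selects the leader's initial state, it repeats that selection until the clock rings or the start occurs. Each of these two outcomes has probability $\kappa$ per step, so they are equally likely. Hence the modified problem has the same optimal value as the interrupted version.

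By (6), both objectives have a gap of at least $\gamma^2/64-2\kappa N_0=\gamma^2/128$. Take $\epsilon_0\triangleq\gamma^2/512$.

The construction is polynomial in the size of the free game. By Fact 1, a 3SAT instance of size $m$ gives $N\le2^{m^{1/2+o(1)}}$. An approximation algorithm with running time $N^{(\log N)^{1-\delta}}$ would then decide 3SAT in time $2^{o(m)}$, contradicting ETH. ∎

## Appendix E: Proof of Theorem 3

Define the constants

$$\rho\triangleq\frac1{250K^2},\qquad\theta\triangleq\frac\rho{10^4},\qquad\xi\triangleq\frac1{200},\qquad c\triangleq\frac{\xi\rho}{10^4}.$$

A *job* of length $p$ and weight $w\le5$ is a deterministic path of $pT$ steps. Its last step enters one of two absorbing states. With probability $\theta$, which we call a *hit*, that state has reward $6+w/\theta$. Otherwise, it has reward $6-w/(1-\theta)$. Every other state in the construction has reward $6$. The rewards are thus nonnegative, bounded martingales.

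For $\sigma\in[K]$, let $u_\sigma\triangleq2/5+\sigma/(10K)\in[2/5,1/2]$. We use three kinds of jobs:

| Job | Length | Weight |
|---|---|---|
| Long, type $\sigma$ | $1-u_\sigma$ | $(1-u_\sigma^3/3)/u_\sigma$ |
| Short, type $\tau$ | $2u_\tau/3$ | $u_\tau^2$ |
| Default | $4/5$ | $5(1-\rho)$ |

Take a formula with $m$ clauses as in Fact 2. The initial labels are triples consisting of a variable, a bit, and a tag in $[200]$. The arms are as follows:

- Each variable $i$ has a follower. It chooses a bit $b$, draws a uniform tag $z$, and runs the ladder from $(i,b,z)$. Before level $k$, it must traverse a *waiting path* of $\lceil\theta T/(k+1)^2\rceil$ steps. It ends in the short job whose type is its final label.
- Each clause has a leader. It chooses a satisfying assignment to its three variables and a guess for each of their tags. It then makes an *activation draw*. With probability $1-\xi/m$, it enters an absorbing state. Otherwise, the same draw selects one of its three variables uniformly. The arm runs the ladder from that variable, its chosen bit, and its guessed tag. It ends in the long job whose type is its final label.
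- One arm consists of the default job, and one *safe* arm consists of a single absorbing state.

Let $N_0$ be the number of states outside waiting paths and jobs, which does not depend on $T$. Let $T$ be the least multiple of $30K$ with $T\ge2N_0/(\theta\xi)$. Then all jobs have an integer number of steps, and the instance has polynomial size.

For a run in which the jobs are completed at times $C_jT$, define its *score*

$$S\triangleq\sum_{j\text{ completed}}w_j(1-C_j)_+.$$

**Lemma 6.** *Every run has $S\le1$. If $S>1-\rho$, then the run completes a long job and then a short job of the same type, with fewer than $7\rho T$ waiting steps before the second completion.*

*Proof.* Only jobs completed strictly before time $T$ contribute. Every job has length at least $4/15$, and a long job has length at least $1/2$. If the default job contributes, then no other job does, and $S\le1-\rho$. Suppose that it does not contribute. At most one long job contributes.

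Suppose first that the first completed job is short. Short jobs have weight at most $1/4$, so together they contribute at most $\frac14(\frac{11}{15}+\frac7{15}+\frac3{15})=\frac7{20}$. A long job of type $\sigma$ contributes at most $(u_\sigma-4/15)/u_\sigma\le7/15$. The sum is less than $1-\rho$.

Suppose next that the first completed job is long, and write $u\triangleq u_\sigma$ for its type $\sigma$. It contributes at most $1-u^3/3<1-\rho$, and at most one short job contributes after it. If one does, write $u'\triangleq u_\tau$ for its type $\tau$, and let $dT$ be the number of waiting steps before its completion. Then

$$S\le1-\frac{u^3}3+u'^2\Big(u-\frac{2u'}3-d\Big)=1-\frac{(u-u')^2(u+2u')}3-u'^2d. \tag{7}$$

If $\sigma\ne\tau$, the second term on the right removes at least $\frac25(10K)^{-2}=\rho$. If $d\ge7\rho$, the third term removes more than $\rho$. ∎

**Lemma 7.** *If every assignment violates at least $1/10$ of the clauses, then $\mathbb P(S>1-\rho)\le0.98\,\xi$ under every policy.*

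*Proof.* We may assume that the policy is deterministic. Two or more leaders are activated with probability at most $\xi^2/2$. Otherwise, by Lemma 6, $S>1-\rho$ requires the first activated leader to share its final label with some follower. One of the following three events must then occur.

(i) *Their initial labels agree, and the follower drew its tag after the activation.* The leader's selected variable and guess were already fixed. This has probability at most $\xi/200$.

(ii) *Their initial labels agree, and the follower drew its tag before the activation.* Then the follower had already chosen the leader's bit.

Define the *null run* by forcing all activation draws to fail. It is independent of their true outcomes, and the actual run follows it until the first activation. Extend the bits chosen by the followers in the null run to a full assignment. For each clause that this assignment violates, any satisfying assignment chosen by its leader disagrees with it on at least one of the three variables. Conditioning on the null run and summing over the clauses bounds the probability of (ii) by

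$$\xi\Big(1-\frac1{10}\cdot\frac13\Big)=\frac{29}{30}\,\xi.$$

(iii) *They collide at some level $k$.* Every follower that draws at level $k$ has finished the preceding waiting path. By Lemma 6, the follower in question is among the first

$$7\rho(k+1)^2/\theta=7\cdot10^4(k+1)^2$$

followers to draw at level $k$. For each of these, the later of its draw and the leader's draw occurs after the activation. By Lemma 1(b), the probability of (iii) is at most

$$\xi\sum_{k\ge0}7\cdot10^4(k+1)^2\cdot\frac5{q_k}\le\frac\xi{1000}.$$

The four bounds sum to $\xi(\frac1{400}+\frac1{200}+\frac{29}{30}+\frac1{1000})<0.98\,\xi$. ∎

*Main proof.* Suppose that the formula is satisfiable. Let every follower choose its bit from a satisfying assignment and draw its tag. Let every leader copy these bits and tags and make its activation draw.

If a leader is activated, use Lemma 1(a) to take it and its selected follower through their ladders. Complete the long job, and stay on that arm if there is a hit. Otherwise, complete the short job, and stay on that arm if there is a hit. After two misses, use the safe arm. If no leader is activated, play the default job in the same way.

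With an activation, the jobs begin after at most $N_0+(\pi^2/6)\theta T+L+1\le2\theta T$ steps. Without this delay, their score would be exactly $1$ by the computation in (7). Their weights sum to at most $3$, and the short job is played with probability $1-\theta$. The expected total reward is therefore at least

$$\big(6+(1-\theta)(1-6\theta)\big)T\ge(7-7\theta)T.$$

Without an activation, the delay is at most $N_0\le\theta\xi T/2$, and the expected total reward is at least $(7-\rho-3\theta\xi)T$. An activation has probability at least $\xi-\xi^2/2$. Hence

$$V_T/T\ge7-\rho-3\theta\xi+(\xi-\xi^2/2)(\rho-7\theta)\ge7-\rho+0.99\,\xi\rho\triangleq v.$$

Now suppose that every assignment violates at least $1/10$ of the clauses. Consider any policy with at most $(1+c)T$ steps. The reward of a step is at most $6$ plus the sum of $w_j/\theta$ over the jobs already completed with a hit. A hit is drawn independently when its job is completed. The expected total reward is thus at most

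$$T\Big(6(1+c)+\mathbb E\sum_{j\text{ completed}}w_j(1+c-C_j)\Big).$$

At most four jobs are completed, so the sum is at most $S+20c$. By Lemmas 6 and 7,

$$V_{\lfloor(1+c)T\rfloor}/T\le7-\rho+0.98\,\xi\rho+26c=v-74c\le(1-c)v,$$

where the last inequality uses $v<7$. Theorem 3 follows from Fact 2. ∎
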